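# The Trace Norm Is the Best Tractable Approximation to the Schatten Quasi-Norms, Even at Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten-$p$ quasi-norms with $0<p<1$ are used in rank minimization because they follow the rank more closely than the trace norm does. On $N\times N$ matrices, trace norm minimization approximates Schatten-$p$ minimization within a factor $N^{1/p-1}$. We prove that this exponent is optimal for every $p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves $N^{1/p-1-\varepsilon}$, even when the measurements are noiseless, orthonormal and generated by a matrix of rank one. The result follows from a gap theorem for the whole spectrum. It is hard to distinguish an affine space containing a rank-one matrix of norm at most one from an affine space in which every polynomially bounded matrix has $N^{1-\varepsilon}$ singular values of size at least $N^{-1-\varepsilon}$. The theorem applies to the bi-trace and tri-trace models at every factor width. It also shows that the squared residual $1/d$ of a rank-$d$ trace norm solution has the best exponent attainable in polynomial time.

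## 1 Introduction

Finding a matrix of low rank that fits given linear measurements is a basic task in matrix completion, regression and system identification. The standard approach replaces the rank by the trace norm [1]. The resulting problem is convex, but its solution may spread its mass over many small singular values. The Schatten-$p$ quasi-norm with $0<p<1$ penalizes this spreading, and many algorithms have been designed to minimize it, including iterative reweighting [2] and proximal gradient methods [3].

Shang, Liu and Cheng [4] expressed the Schatten-$1/2$ and $1/3$ quasi-norms through the trace norms of two and three factors, and [5] gave another variational form. These formulations make each iteration cheap, and the algorithms of [4] converge to critical points. They do not tell us how far such a point is from the global minimum.

On the negative side, exact $\ell_p$ minimization is strongly NP-hard [6, 7], and [8] proved hardness up to an additive error for concave penalties. For sparse solutions of linear systems, [9, 10] ruled out factors $2^{\log^{1-\varepsilon}N}$ under quasi-polynomial reductions. Hardness of rank approximation in matrix completion was studied in [11, 12]. The closest work is that of Guruswami, Ren and Tang [13]. They showed that rank one cannot be distinguished from rank $N^{c/\log\log N}$ in a matrix space over a finite field of characteristic two, unless NP has subexponential algorithms. A rank gap does not give a quasi-norm gap, because the extra singular values may be negligible. This leaves a basic question: can any efficient algorithm minimize a Schatten quasi-norm substantially better than the trace norm does?

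In this paper we show that the answer is no. We first state a gap theorem that controls both the number and the size of the singular values. We then derive the optimal approximation exponent for every $p$, and the optimal trade-off between rank and residual. Finally, we give the reduction. Its analysis rests on a block version of the bi-trace factorization of [4].

## 2 Notations and Background

All matrices are real. We write $\sigma_j(X)$ for the $j$-th largest singular value of $X$, and
$$\|X\|_p=\Big(\sum\nolimits_j\sigma_j^p(X)\Big)^{1/p}.$$
Thus $\|X\|_1$, $\|X\|_2$ and $\|X\|_\infty$ are the trace, Frobenius and spectral norms. A *contraction* has spectral norm at most one. We consider the problem
$$\min_{X\in\mathbb R^{N\times N}}\{\|X\|_p:\ \mathcal A(X)=b\}\tag{1}$$
and its Lagrangian form
$$\min_{X\in\mathbb R^{N\times N}}\ \|X\|_p^p+\frac1{2\mu}\|\mathcal A(X)-b\|_2^2 .\tag{2}$$
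All data are rational. Throughout, $\mathcal A$ is an orthogonal projection and $b$ lies in its range. Every consistent system can be put in this form. The residual $\|\mathcal A(X)-b\|_2$ is then the distance from $X$ to the feasible set.

The bi-trace and tri-trace identities of [4] are
$$\|X\|_{1/2}^{1/2}=\min_{X=UV^T}\frac{\|U\|_1+\|V\|_1}2,\qquad \|X\|_{1/3}^{1/3}=\min_{X=UVW^T}\frac{\|U\|_1+\|V\|_1+\|W\|_1}3,\tag{3}$$
where the factors may have any width $d\ge\operatorname{rank}X$.

We consider 3CNF formulas with $n$ clauses, each on three distinct variables. A formula is *$\kappa$-unsatisfiable* if every assignment violates at least $\kappa n$ clauses.

**Lemma 1 (PCP theorem [14]).** *For some constant $\kappa>0$, it is NP-hard to distinguish satisfiable formulas from $\kappa$-unsatisfiable ones.*

We fix this $\kappa$ and always take $n$ sufficiently large.

## 3 Limits of Tractable Schatten Quasi-Norm Minimization

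### 3.1 A Gap in the Spectrum

Our main result is the following.

**Theorem 1.** *Fix $\varepsilon>0$ and $C\ge1$. A randomized polynomial-time algorithm maps a formula to a pair $(\mathcal A,b)$ on $\mathbb R^{N\times N}$, with $N\ge n$, such that the following holds with probability $1-o(1)$.*

1. *If the formula is satisfiable, some feasible $X_0$ has rank one and $\|X_0\|_2\le1$.*
2. *If the formula is $\kappa$-unsatisfiable, every feasible $X$ with $\|X\|_\infty\le N^C$ has at least $N^{1-\varepsilon}$ singular values of size at least $N^{-1-\varepsilon}$.*

The flattest matrix of trace norm one has $N$ singular values equal to $1/N$. Hence the two cases are nearly as far apart as they can be without the trace norm separating them. All proofs are given in the Supplementary Materials.

### 3.2 Approximation Threshold

**Theorem 2.** *Fix $0<p<1$ and $\varepsilon>0$.*

1. *A feasible matrix of minimum trace norm solves (1) within a factor $N^{1/p-1}$.*
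2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves (1) within a factor $N^{1/p-1-\varepsilon}$, or (2) with $\mu=N^{-7}$ within a factor $N^{1-p-\varepsilon}$. This holds even on instances that have a feasible matrix of rank one.*

In particular, the thresholds for the bi-trace and tri-trace quasi-norms are $N$ and $N^2$.

**Remark.** The conclusion extends to other penalties $\sum_j\phi(\sigma_j(X))$, where $\phi\not\equiv0$ is concave and nondecreasing with $\phi(0)=0$. Examples are the logarithmic, SCAD and MCP penalties. Multiply $b$ by a rational $t>0$. The rank-one solution has penalty at most $\phi(t)$, and the trace norm solution has penalty at most $N\phi(t/N)$. Since $\phi(tN^{-1-\varepsilon})\ge N^{-\varepsilon}\phi(t/N)$, Theorem 1 makes it hard to find a feasible matrix of spectral norm at most $tN^C$ with penalty below $N^{1-2\varepsilon}\phi(t/N)$.

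### 3.3 Factorized Formulations

A rank-one solution is available at every width $d\ge1$. By (3), the lower bounds of Theorem 2 therefore apply to the factorized models of [4], whichever width the algorithm chooses. One may also drop the penalty and ask only for a small residual at width $d$.

**Theorem 3.** *Consider inputs $(\mathcal A,b,d)$ that have a feasible rank-one matrix of norm at most one. Fix $\varepsilon>0$ and $C\ge1$.*

1. *The best rank-$d$ approximation $Z$ of a trace norm minimizer satisfies $\|Z\|_\infty\le1$ and $\|\mathcal A(Z)-b\|_2^2\le1/d$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds $Z$ with $\operatorname{rank}Z\le d$, $\|Z\|_\infty\le N^C$ and $\|\mathcal A(Z)-b\|_2^2\le d^{-1-\varepsilon}$.*

## 4 Reduction Algorithm

Fix an integer $k\ge3$. Put $\theta=1+3/k$ and define the *potential*
$$\Phi(X)=\max_j\,j^{\theta}\sigma_j(X).$$
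The reduction alternates two steps, in the pattern of gap amplification [15]. The first multiplies the potential by $\log n$, but multiplies the dimension by a polynomial in $n$. The second removes all but a constant factor of this growth, and loses only a constant factor of the potential. Both steps preserve the rank-one solution of a satisfiable formula.

### 4.1 Moment Matrices

Let $\mathbb G$ be the $\mathbb F_2$-vector space with one basis vector for each variable. An assignment $x$ defines the character $\chi_x(g)=(-1)^{x\cdot g}$. For a clause $e$, let $\mathbb G_e$ be the span of its three variables, and let $\chi_e$ be the character of $\mathbb G_e$ given by its falsifying assignment.

**Definition 1.** A matrix-valued function $L$ on a set $D\subseteq\mathbb G$ is *admissible* if
$$\sum_{c\in\mathbb G_e}\chi_e(c)L(g+c)=0\quad\text{whenever } g+\mathbb G_e\subseteq D.$$

These conditions are linear. If $x$ satisfies the formula, then $L(g)=\chi_x(g)uv^T$ is admissible.

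**Definition 2.** A *family* is a finite list of elements of $\mathbb G$, with repetitions allowed. The family $P+Q$ lists all $|P||Q|$ sums, and $0$ also denotes the family $(0)$. The *moment matrix* of $L$ is the block matrix
$$L[P,Q]=(|P||Q|)^{-1/2}\big(L(f+g)\big)_{f\in P,\,g\in Q}.$$

Moment matrices are also the starting point of [13]. Here their entries are themselves matrices, and we assume neither positivity nor an exact rank bound.

**Theorem 4.** *There is a constant $C_0=C_0(k)$ such that one can compute from a formula, in polynomial time, a family $F\ni0$ of size $m\le n^{C_0}$ with the following property. Fix any $C_1$ and let $n$ be large. If the formula is $\kappa$-unsatisfiable and $L$ is admissible on $F+F$, with square values of order at most $n^{C_1}$, then*
$$\max\{\Phi(L[F,F]),\ \Phi(L[0,F+F])\}\ \ge\ (\log n)\,\Phi(L(0)).$$

It is essential that $C_0$ does not depend on $C_1$.

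### 4.2 Sketching

A tensor $T$ of format $h\times l\times h'$ has a left flattening $T^{\mathrm L}\in\mathbb R^{hl\times h'}$ and a right flattening $T^{\mathrm R}\in\mathbb R^{h\times lh'}$. A random projection can annihilate one of them. The next theorem shows that it preserves the one with the larger potential.

**Theorem 5.** *There is an integer $s=s(k)$ with the following property. Let $\Pi\in\mathbb R^{sh\times hl}$ have independent $\mathcal N(0,1/(sh))$ entries. With probability at least $1-2he^{-h}$, every tensor $T$ of format $h\times l\times h'$ such that*
$$\Phi(T^{\mathrm R})\le\Phi(T^{\mathrm L})=j^\theta\sigma_j(T^{\mathrm L})\quad\text{for some } j\le h/l$$
*satisfies $\Phi(\Pi'T^{\mathrm L})\ge\Phi(T^{\mathrm L})/20$ for all $\Pi'$ with $\|\Pi'-\Pi\|_\infty\le1/20$.*

The tolerance lets us round all Gaussian matrices to rational ones. The two *sketches* of $T$ are $\Pi_1T^{\mathrm L}$ and $T^{\mathrm R}\Pi_2^T$, of sizes $sh\times h'$ and $h\times sh'$, where $\Pi_1,\Pi_2$ are fresh rounded Gaussian matrices. By transposition, Theorem 5 applies to both.

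### 4.3 The Algorithm

**Algorithm 1** (reduction for Theorem 1)

**Input:** a formula, the integer $k$, and an integer constant $C_2$.

**Initialize:** $F$ and $m$ from Theorem 4, $\tau=\lceil\log n\rceil$, and $h_t=(4s^2)^tn^{C_2}$.

1. For $0\le t\le\tau$, introduce an unknown admissible function $L_t$ on $F+F$ with $h_t\times h_t$ values. Require $L_0(0)=\operatorname{diag}(1,0,\dots,0)$.
2. For $0\le t<\tau$:
   - Put $Y_t=L_t[F,F]$, and draw a rounded Gaussian $\Pi_t\in\mathbb R^{sh_t\times h_tm}$.
   - Define $T_t$, of format $h_t\times m^2\times h_t$, by $T_t^{\mathrm R}=L_t[0,F+F]$.
   - Define $S_t$, of format $sh_t\times m\times h_t$, by $S_t^{\mathrm R}=\Pi_tY_t$.
   - Pad the four sketches of $T_t$ and $S_t$ with zeros to order $s^2h_t$. Require them to be the four diagonal blocks of $64L_{t+1}(0)$.
3. Call $L_\tau(0)$ and all $Y_t,T_t^{\mathrm L},T_t^{\mathrm R},S_t^{\mathrm L},S_t^{\mathrm R}$ the *recorded matrices*. Pad each to a square, and require them to be the diagonal blocks of $12\tau X$. The other blocks of $X$ are free.
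4. Eliminate the unknowns $L_t$.

**Output:** $(\mathcal A,b)$ describing the resulting affine space of matrices $X$. If that space is empty, output the system $X=I$.

All conditions are linear equations of polynomial bit length, so the algorithm runs in polynomial time.

## 5 Conclusions

We determined the exponent with which each Schatten-$p$ quasi-norm can be approximately minimized in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The trace norm attains it. Factorized formulations reduce the cost of an iteration, but a better global guarantee for them must use further properties of the measurements. Our reduction is randomized and uses general orthonormal measurements. We leave open a deterministic reduction, and the threshold when $\mathcal A$ only samples entries.

---

# Supplementary Materials

## 6 More Notations

Put $q=k/(2k+1)$, so that $1/q=2+1/k$. Implicit constants depend only on $k$. We write $|U|=(U^TU)^{1/2}$. An expectation over a family is uniform over its positions. We use the following standard facts.

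**(F1)** For $0<p,p',p''\le\infty$ with $1/p=1/p'+1/p''$, we have $\|XY\|_p\le\|X\|_{p'}\|Y\|_{p''}$. For $p\le1$, we have $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ [16].

**(F2)** For $X,Y\succeq0$, $0<u\le1$ and $p\ge1$, we have $\|X^u-Y^u\|_p\le\|X-Y\|_{up}^u$ [17].

**(F3)** For $X\succeq0$, $0<u\le1$ and a contraction $B$, we have $BX^uB^T\preceq(BXB^T)^u$ [18].

**(F4)** Let $0<\lambda<1/2$. On any number of vertices one can construct, in polynomial time, a regular multigraph whose nontrivial normalized eigenvalues have modulus at most $\lambda$. Its degree $\Delta=\lambda^{-O(1)}$ depends only on $\lambda$ (take a power of a constant-degree expander with loops; see [15]). For a random directed edge $(x,y)$ and vector-valued functions $u,v$,
$$|\mathbb E\langle u_x,v_y\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le\lambda\,(\mathbb E\|u\|_2^2\ \mathbb E\|v\|_2^2)^{1/2}.$$

**(F5)** A standard Gaussian $D\times j$ matrix $G$ with $D\ge j$ has $\mathbb E\sigma_1(G)\le\sqrt D+\sqrt j$ and $\mathbb E\sigma_j(G)\ge\sqrt D-\sqrt j$. A $K$-Lipschitz function of $G$ exceeds its mean by $tK$ with probability at most $e^{-t^2/2}$. By Sudakov's inequality, a set of Gaussian width $w$ has a $\rho$-net of size $\exp(O(w^2/\rho^2))$. See [19].

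## 7 Proof of Theorem 1

We assume Theorems 4 and 5, which are proved in Sections 9 and 10.

**Parameters.** Choose $k$ with $3/k<\varepsilon$, and put $R=h_0/m^2$. The order of $X$ satisfies $h_0\le N\le6\tau sm^2h_\tau$. Hence $N/R\le n^{C_3}$, where $C_3$ depends only on $k$. Choose $C_2\ge\max(1,C_3/\varepsilon)$. Then $R\ge N^{1-\varepsilon}$.

**Satisfiable formulas.** Fix a satisfying assignment $x$, and let $\chi=m^{-1/2}(\chi_x(f))_{f\in F}$, a unit vector. We construct $L_t(g)=\chi_x(g)u_tv_t^T$ with $\|u_t\|_2,\|v_t\|_2\le1$, starting from the first coordinate vector. Given $u_t$ and $v_t$, we have
$$Y_t=(u_t\otimes\chi)(v_t\otimes\chi)^T,\qquad T_t=u_t\otimes(\chi\otimes\chi)\otimes v_t,\qquad S_t=\Pi_t(u_t\otimes\chi)\otimes\chi\otimes v_t .$$
Each Gaussian matrix acts on a single vector that is independent of it. With probability $1-o(1)$, none of them more than doubles the length of that vector. Each of the four sketches then has the form $uv^T$ with $\|u\|_2,\|v\|_2\le4$. Stack the four left vectors and divide by $8$ to obtain $u_{t+1}$, and do the same on the right. This satisfies Step 2.

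There are at most $6\tau$ recorded matrices. Each has the form $uv^T$ with $\|u\|_2\le2$ and $\|v\|_2\le1$, and $Y_0\ne0$. Stacking these vectors and dividing their product by $12\tau$ gives a feasible rank-one matrix of norm at most one.

**$\kappa$-unsatisfiable formulas.** With probability $1-o(1)$, the conclusion of Theorem 5 holds for every Gaussian matrix drawn. The system $X=I$ satisfies part 2, so assume the affine space is nonempty. Let $X$ be feasible, with corresponding functions $L_t$.

Suppose some recorded matrix $M$ has $j^\theta\sigma_j(M)\ge1$ for some $j>R$. Then
$$\sigma_j(X)\ge N^{-\theta}/(12\tau)\ge N^{-1-\varepsilon},$$
as required.

Otherwise, every recorded matrix of potential at least one attains its potential at an index $j\le R$. Such an index meets the size condition of Theorem 5 for every format used.

Suppose $\Phi(L_t(0))\ge1$, and put $\omega=(\log n)\Phi(L_t(0))$. The matrices $Y_t$ and $T_t^{\mathrm R}$ are the two flattenings of a tensor of format $h_t\times m\times mh_t$. By Theorem 4, the larger of their potentials is at least $\omega$. If it is that of $Y_t$, then Theorem 5 gives $\Phi(S_t^{\mathrm R})\ge\omega/20$. In either case, $T_t$ or $S_t$ has a flattening of potential at least $\omega/20\ge1$.

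Apply Theorem 5 to whichever flattening of that tensor has the larger potential. One of the four sketches then has potential at least $\omega/400$. Passing to a submatrix does not increase singular values, so
$$\Phi(L_{t+1}(0))\ge\frac{\log n}{25600}\,\Phi(L_t(0)).$$
By induction, $\Phi(L_\tau(0))\ge n^{\Omega(\log\log n)}$. Since $\Phi(L_\tau(0))\le12\tau N^2\|X\|_\infty$, we get $\|X\|_\infty>N^C$. ∎

## 8 Proofs of Theorems 2 and 3

### Proof of Theorem 2:

If $\widehat X$ minimizes the trace norm, then every feasible $X$ satisfies
$$\|\widehat X\|_p\le N^{1/p-1}\|\widehat X\|_1\le N^{1/p-1}\|X\|_1\le N^{1/p-1}\|X\|_p .$$

For part 2, apply Theorem 1 with $C=1/p+1$ and a small $\eta$ in place of $\varepsilon$. In the satisfiable case, both optima are at most one. In the other case, every feasible $X$ has $\|X\|_p\ge N^{(1-\eta)/p-1-\eta}$.

Still in this case, let $X$ have objective at most $N$ in (2). Then $\|X\|_\infty\le N^{1/p}$, and $X$ is within $\sqrt2N^{-3}$ of a feasible matrix. Therefore
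$$\|X\|_p^p\ge N^{1-\eta}(N^{-1-\eta}/2)^p .$$
For small $\eta$, both lower bounds exceed the stated ratios by a positive power of $N$. Checking the output of the algorithm would thus decide the problem in Lemma 1. ∎

### Proof of Theorem 3:

Since $\|\widehat X\|_1\le1$, we have $\sum_{j>d}\sigma_j^2(\widehat X)\le\sigma_{d+1}(\widehat X)\le1/d$. This proves part 1.

For part 2, apply Theorem 1 with $\eta$ and $C+1$, and set $d=\lfloor N^{1-\eta}/2\rfloor$. In the $\kappa$-unsatisfiable case, let $Z$ have rank at most $d$, spectral norm at most $N^C$ and residual at most one. The nearest feasible $X$ has $\|X\|_\infty\le N^{C+1}$, so
$$\|\mathcal A(Z)-b\|_2^2=\|X-Z\|_2^2\ge\sum_{j>d}\sigma_j^2(X)\ge\tfrac12N^{-1-3\eta}.$$
For small $\eta$ this exceeds $d^{-1-\varepsilon}$. Hence the required $Z$ exists only in the satisfiable case. ∎

## 9 Proof of Theorem 4

Let $A$ be the family of size $8n$ that lists the elements of $\mathbb G_e$ for every clause $e$. A random element of $A$ equals $0$ with probability $1/8$. We first prove a small gain for $A$, and then amplify it.

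The first lemma is the block form of the bi-trace factorization.

**Lemma 2.** *Let $a,a'$ range over a finite set carrying a probability distribution of full support. Let $(Y_{aa'})$ be a block matrix with $h\times h$ blocks and rank at most $h$. Then $Y_{aa'}=U_aV_{a'}^T$ for $h\times h$ matrices with $\mathbb E|U_a|=\mathbb E|V_a|$.*

*Proof.* The factorizations form a nonempty closed set, so one of them minimizes $\mathbb E\|U_a\|_1+\mathbb E\|V_a\|_1$. For symmetric $E$, the matrices $U_ae^{tE}$ and $V_ae^{-tE}$ give another factorization. By (F1),
$$\|Ue^{tE}\|_1\le\tfrac12\big(\operatorname{tr}|U|+\||U|^{1/2}e^{tE}\|_2^2\big)=\|U\|_1+t\operatorname{tr}(|U|E)+O(t^2).$$
Minimality for both signs of $t$ forces $\operatorname{tr}((\mathbb E|U_a|-\mathbb E|V_a|)E)=0$ for all symmetric $E$. ∎

The next lemma rounds an approximate matrix solution to an assignment. It combines rounding by conditioning [20, 21] with successive measurements of almost commuting operators [22].

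**Lemma 3.** *Let $h\le e^{\log^2n}$ and $\delta=(\log n)^{-10}$. Let $O_a$ be orthogonal $h\times h$ matrices indexed by the distinct elements of $A$, and let $\xi\succeq0$ with $\|\xi\|_2=1$. Draw $a,a'\in A$ independently, a uniform clause $e$, and independent uniform $c,c'\in\mathbb G_e$. Suppose that each of*
$$O_a\xi-\xi O_a,\quad (O_a^2-I)\xi,\quad (O_aO_{a'}-O_{a'}O_a)\xi,\quad (O_cO_{c'}-O_{c+c'})\xi,\quad \sum_{g\in\mathbb G_e}\chi_e(g)O_g\xi\tag{4}$$
*has expected Frobenius norm at most $\delta$. Then some assignment violates only $o(n)$ clauses.*

*Proof.* Let $t=\lceil\log^3n\rceil$ and draw $a_1,\dots,a_t\in A$ independently. For $S\subseteq\{1,\dots,t\}$, let $O_S$ be the product of the $O_{a_j}$, $j\in S$, in decreasing order of $j$. For $z\in\{\pm1\}^t$, put
$$K_z=\frac{I+z_tO_{a_t}}2\cdots\frac{I+z_1O_{a_1}}2=2^{-t}\sum_S\Big(\prod_{j\in S}z_j\Big)O_S .$$
Each $K_z$ is a contraction, and $\sum_zK_z^TK_z=I$. Given the $a_j$, draw $z$ with probability $\|K_z\xi\|_2^2$.

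*Step 1: $z$ has small entropy.* Let $w$ be a fixed word of length at most $2t$ in the $O_{a_j}$ and their transposes. Telescoping gives $\mathbb E\|w\xi-\xi w\|_2\le2t\delta$. Moreover, for every $B$,
$$\|Bw\xi\|_2\le\|B\xi\|_2+\|B\|_\infty\|w\xi-\xi w\|_2 .\tag{5}$$
Consider three operations on $w\xi$: replacing $O_{a_j}^T$ by $O_{a_j}$, exchanging adjacent letters with different indices, and deleting a square $O_{a_j}^2$. By (4) and (5), each changes $w\xi$ by $O(t\delta)$ in expected norm. Moving $\xi$ to the right and applying $O(t^2)$ such operations gives
$$\mathbb E\|O_S\xi O_{S'}^T-O_{S\triangle S'}\xi\|_2=O(t^3\delta)=o(1),$$
uniformly in $S$ and $S'$. Expanding $K_z$, we obtain
$$\mathbb E\sum_z\langle K_z\xi,K_z\xi K_z^T\rangle=4^{-t}\sum_{S,S'}\mathbb E\langle O_{S\triangle S'}\xi,\,O_S\xi O_{S'}^T\rangle=1-o(1).$$
Each term on the left is at most $\|K_z\xi\|_2^2\|K_z\|_\infty$. Hence $\|K_z\|_\infty\ge1/2$ with probability $1-o(1)$. Since $\sum_z\|K_z\|_2^2=h$, at most $4h$ sign vectors have this property for any given $a_1,\dots,a_t$. The entropy of $z$ given the $a_j$ is therefore at most $1+\log_2(4h)+o(t)=o(t)$.

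*Step 2: conditioning.* By the chain rule, there is $j<t$ such that $z_{j+1}$ has entropy $o(1)$ given $a_{j+1}$ and the history $(a_i,z_i)_{i\le j}$. Let $\zeta$ be the result of applying the first $j$ factors of $K_z$ to $\xi$, scaled to have $\|\zeta\|_2=1$. The element $a=a_{j+1}$ is independent of the history, and $z_{j+1}=\pm1$ with probabilities $\|(I\pm O_a)\zeta\|_2^2/4$.

Let $y(a)$ be the more likely sign, which depends on the history. The smaller probability is at most the binary entropy, so
$$\mathbb E\|O_a\zeta-y(a)\zeta\|_2^2=o(1).$$
If $B$ is independent of the history, Parseval's identity gives $\mathbb E\|B\zeta\|_2^2=\mathbb E\|BO_S\xi\|_2^2$, with $S$ a uniform subset of $\{1,\dots,j\}$. By (5), the last two expressions in (4) still have expected norm $o(1)$ when $\xi$ is replaced by $\zeta$.

Fix a history for which these three errors are $o(1)$. For all but $o(n)$ clauses $e$, they are then $o(1)$ simultaneously for all $a,c,c'\in\mathbb G_e$. For such a clause, $O_cO_{c'}\zeta$ is within $o(1)$ of both $y(c)y(c')\zeta$ and $y(c+c')\zeta$. Thus $y$ is a character of $\mathbb G_e$. Also $\sum_g\chi_e(g)y(g)=o(1)$, so this character differs from $\chi_e$. The values of $y$ on the basis vectors define an assignment that satisfies all these clauses. ∎

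**Lemma 4.** *There is an integer $C_4=C_4(k)$ such that the following holds with $\gamma=(\log n)^{-C_4}$. Let the formula be $\kappa$-unsatisfiable, and let $L$ be admissible on $A+A$ with square values of order $r\le e^{\log^2n}/(8n)$. Then there are contractions $\alpha_a,\beta_a\in\mathbb R^{r\times8nr}$ such that*
$$\big\|\mathbb E_{a,a'\in A}\,\alpha_a^TL(a+a')\beta_{a'}\big\|_q^q\ge(1+\gamma)\|L(0)\|_q^q .$$

*Proof.* We may assume $L(0)\ne0$. Pad the values of $L$ with zeros to order $h=8nr$. Apply Lemma 2 to $(L(a+a'))$, indexed by the distinct elements of $A$ with their frequencies as weights. Take polar decompositions $U_a=O_aH_a$ and $V_a=O'_aH'_a$, with $O_a,O'_a$ orthogonal. Then
$$L(a+a')=O_aH_aH'_{a'}O_{a'}'^T,\qquad \mathbb EH_a=\mathbb EH'_a=:M .$$
Let $\alpha_a$ and $\beta_a$ consist of the first $r$ rows of $O_a$ and $O'_a$. The matrix in the statement is then $W:=M^2$. Scale $L$ so that $\|W\|_q^q=\operatorname{tr}M^{2q}=1$, and suppose that the inequality fails. We will verify the hypotheses of Lemma 3.

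*Step 1: $H_a$ and $H'_a$ are close to $M$.* Since $a+a=0$, (F1) gives
$$1-\gamma\le\|L(0)\|_q^q\le\tfrac12\,\mathbb E\big(\operatorname{tr}H_a^{2q}+\operatorname{tr}H_a'^{\,2q}\big).\tag{6}$$
There is $c_0>0$ such that, for $x\ge0$ and $y>0$,
$$2q\,xy^{2q-1}+(1-2q)y^{2q}-x^{2q}\ge c_0(x^q-y^q)^2 .$$
Indeed, for $y=1$ the left side divided by $(x^q-1)^2$ extends to a positive continuous function on $[0,\infty)$ that tends to infinity.

Work on the range of $M$, which contains the range of every $H_a$. Apply this inequality to each eigenvalue $x$ of $H_a$ and each eigenvalue $y$ of $M$. Weight it by the squared inner product of the two eigenvectors, sum, and average over $a$. This gives
$$c_0\,\mathbb E\|H_a^q-M^q\|_2^2\le1-\mathbb E\operatorname{tr}H_a^{2q}.$$
The same holds for $H'_a$. Both right sides are therefore nonnegative, and by (6) both are at most $2\gamma$.

Put $R_a=H_a^{q/k}$ and $R=M^{q/k}$. Then $\|R\|_{2k}=1$ and $\mathbb E\|R_a\|_{2k}^{2k}\le1$. By (F2), $\mathbb E\|R_a-R\|_{2k}^{2k}=O(\gamma)$. Since $q/k=1/(2k+1)$,
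$$H_a-M=\sum_{i=0}^{2k}R_a^i(R_a-R)R^{2k-i}.$$
Now (F1) and Hölder's inequality for the expectation give $\mathbb E\|H_a-M\|_{2q}^{2q}=O(\gamma^{1/(2k+1)})$. The same holds for $H'_a$.

*Step 2: the relations (4).* Write $X\approx X'$ if $\mathbb E\|X-X'\|_q^q=O(\gamma^{\Omega(1)})$. By Step 1, (F1) and the Cauchy–Schwarz inequality,
$$L(a+a')\approx O_aWO_{a'}'^T$$
for every joint distribution of $(a,a')$ whose marginals are at most $8$ times the distribution of $A$. The point mass at $0$ is an allowed marginal.

Multiplying $L$ by fixed orthogonal matrices on both sides, we may assume $O_0=O'_0=I$. Taking one of the two arguments to be $0$ gives
$$O_aW\approx L(a)\approx WO_a'^T,\tag{7}$$
and therefore $L(a+a')\approx O_aO_{a'}W$. The group law of $\mathbb G$ and admissibility now give $BW\approx0$ for each of
$$B=O_a^2-I,\qquad O_aO_{a'}-O_{a'}O_a,\qquad O_cO_{c'}-O_{c+c'},\qquad \sum_{g\in\mathbb G_e}\chi_e(g)O_g .$$

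Put $\xi=W^{q/2}$, so that $\|\xi\|_2=1$. For a contraction $B$, (F3) gives
$$\|B\xi\|_2^2=\operatorname{tr}B(W^2)^{q/2}B^T\le\operatorname{tr}(BW^2B^T)^{q/2}=\|BW\|_q^q .$$
Applying this to $B/8$ bounds the last four expressions in (4). For the first, (F2) with $u=q/4$ and then (F1) give
$$\|O_a\xi O_a^T-\xi\|_2^2\le\|O_aW^2O_a^T-W^2\|_{q/2}^{q/2}\le2\|O_aW-WO_a'^T\|_q^{q/2},$$
which is controlled by (7).

All five expectations in (4) are thus $O(\gamma^{\Omega(1)})$. For $C_4$ large they are at most $(\log n)^{-10}$, and Lemma 3 contradicts $\kappa$-unsatisfiability. ∎

### Proof of Theorem 4:

Iterating Lemma 4 with independent elements of $A$ would produce a family of superpolynomial size. We use nested expander walks instead, as in [23, 24].

**Step 1: the family $F$.** Put $\ell=\lceil\sqrt{\log n}\rceil$, $\Lambda=2C_4+2$ and $\lambda=(\log n)^{-C_5}$. The constant $C_5=C_5(k)$ is chosen in Step 4.

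Let $P_0=A$. For $0\le i<\Lambda$, place the graph of (F4) on the positions of $P_i$. Let $W_{i,t}$ list the sums $c_1+\dots+c_t$ over all walks with $t$ vertices. Thus $W_{i,0}=0$ and $W_{i,1}=P_i$. Put $P_{i+1}=W_{i,\ell}$. We call the families $W_{i,t}$, for $0\le i<\Lambda$ and $0\le t\le\ell$, *basic*. Their sizes divide
$$|P_\Lambda|=8n\Delta^{\Lambda(\ell-1)}=n^{1+o(1)}.$$

Repeat each basic family up to this common size and concatenate the results. Let $F$ be the sum of $\Lambda+2$ copies of the concatenation. Then $0\in F$ and $|F|\le n^{\Lambda+3}$.

Call a family *short* if it is a sum of at most $\Lambda+2$ basic families. After uniform repetition, a short family occupies a fraction $(\Lambda(\ell+1))^{-\Lambda-2}$ of $F$. Uniform repetition does not change the nonzero singular values of a moment matrix. Hence, for short $P$ and $Q$,
$$\sigma_j(L[P,Q])\le O(\ell^{\Lambda+2})\,\sigma_j(L[F,F]).\tag{8}$$

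**Step 2: normalization.** Suppose the theorem fails for $L$. Let $\Phi(L(0))$ be attained at the index $r_0$, and scale $L$ so that $\sigma_{r_0}(L(0))=1$. Both $L[F,F]$ and $L[0,F+F]$ then satisfy
$$\sigma_j\le(r_0/j)^\theta\log n .\tag{9}$$

Put $r=\lceil r_0/2\rceil$. The span of the first $r_0$ left singular vectors of $L(0)$ contains an $r$-dimensional subspace orthogonal to the first $\lfloor r_0/2\rfloor$ left singular vectors of $L[0,F+F]$. Let the columns of $J$ be an orthonormal basis of this subspace. All $r$ singular values of $J^TL(0)$ are at least one, so its pseudoinverse $J'$ is a contraction.

Replace $L$ by $J^TLJ'$. The new function is admissible, satisfies (9), and has $L(0)=I_r$. By the choice of $J$, it also has $\|L[0,F+F]\|_\infty\le4\log n$. The two moment matrices have the same entries, so
$$\|L[F,F]\|_2=\|L[0,F+F]\|_2\le4\sqrt r\log n .$$
Use this bound for the first $r$ singular values of $L[F,F]$, and (9) for the others. Since $\theta>1+2/k$, (8) gives
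$$\|L[P,Q]\|_u\le\nu\,r^{1/u}\qquad\text{for short }P,Q\text{ and }1\le1/u\le1+2/k,\tag{10}$$
where $\nu=O(\ell^{\Lambda+2}\log n)$ does not depend on $C_5$.

**Step 3: certificates.** A *certificate* on a short family $P$ assigns contractions $\alpha_f,\beta_f\in\mathbb R^{r\times h}$, for some $h$, to its positions. Its *output* is
$$Z=\mathbb E_{f,g\in P}\,\alpha_f^TL(f+g)\beta_g ,$$
and its *value* is $\|Z\|_q^q/r$. The matrices obtained by stacking the $|P|^{-1/2}\alpha_f$ and the $|P|^{-1/2}\beta_f$ have Frobenius norm at most $\sqrt r$. By (F1) and (10),
$$\|Z\|_u\le\nu\,r^{1/u}\qquad\text{for }2\le1/u\le2+2/k.\tag{11}$$
In particular, every value is at most $\nu^q$.

An *extension* of a certificate from $Q$ to $Q+P$ has the form $(\alpha_f\alpha'_c,\ \beta_f\beta'_c)$, where $\alpha'_c,\beta'_c$ are contractions indexed by the positions of $P$. Define $\gamma_0=\gamma$ and $1+\gamma_{i+1}=(1+\gamma_i/2)^\ell$. We prove the following by induction on $i\le\Lambda$.

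> **Claim.** If $Q$ is a sum of at most $\Lambda-i$ basic families, then every certificate on $Q$ of value $v\ge1$ has an extension to $Q+P_i$ of value at least $(1+\gamma_i)v$.

For $i=0$, consider
$$\widetilde L(c)=\mathbb E_{f,g\in Q}\,\alpha_f^TL(f+g+c)\beta_g .$$
This function is admissible on $A+A$. The column spaces of its values lie in one subspace of dimension at most $r|Q|$, and so do the row spaces. After restricting to these subspaces, its values have polynomial order. Lemma 4 applies and gives the required extension.

**Step 4: the induction.** Assume the claim for $i$, and let $Q$ be a sum of at most $\Lambda-i-1$ basic families. Write $Q_t=Q+W_{i,t}$. Suppose the given certificate has been extended to a certificate $(\alpha_f,\beta_f)$ on $Q_t$ of value $v\ge1$, where $t<\ell$.

The claim for $i$ gives an extension $(\alpha_f\alpha'_c,\beta_f\beta'_c)$ to $Q_t+P_i$, with output $Z$ and value at least $(1+\gamma_i)v$. Taking $c$ to be the next vertex of the walk, the same formula defines a certificate on $Q_{t+1}$. This is again an extension of the certificate on $Q$. Call its output $Z'$. We show that
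$$\|Z-Z'\|_1\le2\lambda\nu r.\tag{12}$$

For $t=0$ the outputs agree. For $t\ge1$, we change the row family first and the column family second. By symmetry it suffices to treat the rows. Let $Q'$ be the fixed column family, either $Q_t+P_i$ or $Q_{t+1}$, with contractions $\bar\beta_g$. The family $P_i+Q'$ is short, so the singular value decomposition and (10) give
$$L(f+c+g)=X_fY_{c,g}^T,\qquad \mathbb E\|X_f\|_2^2=\mathbb E\|Y_{c,g}\|_2^2=\|L[Q_t,P_i+Q']\|_1\le\nu r .$$
Put $y_c=\mathbb E_{g\in Q'}Y_{c,g}^T\bar\beta_g$. The inner product of the output with any contraction $B$ equals
$$\mathbb E_{f,c}\,\langle\alpha_f^TX_f,\ \alpha'_cBy_c^T\rangle .$$
Both arguments have mean squared Frobenius norm at most $\nu r$. Condition the first argument on the last vertex of the walk in $f$, which is uniformly distributed. By (F4), replacing an independent $c$ by a random neighbor of that vertex changes the expectation by at most $\lambda\nu r$. Taking the supremum over $B$ and adding the two changes proves (12).

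Now interpolate between (12) and the case $1/u=2+2/k$ of (11). Since
$$\frac1q=\frac1{k+2}\cdot1+\frac{k+1}{k+2}\Big(2+\frac2k\Big),$$
Hölder's inequality for the singular values gives
$$\|Z-Z'\|_q^q/r=O\big(\nu^q\lambda^{q/(k+2)}\big).$$
Choose $C_5$ so that this is at most $\gamma/2$. By (F1), the new value is at least
$$(1+\gamma_i)v-\gamma/2\ge(1+\gamma_i/2)v .$$
After $\ell$ steps we obtain the claim for $i+1$.

**Step 5: the contradiction.** The certificate $\alpha=\beta=I_r$ on $Q=0$ has value one. Since $\gamma_{i+1}\ge\ell\gamma_i/2$, our choice of $\Lambda$ gives $\gamma_{\Lambda-1}\ge1$. The claim for $i=\Lambda$ therefore produces a certificate on $P_\Lambda$ of value at least $(3/2)^\ell$. This exceeds every fixed power of $\log n$, contradicting the bound $\nu^q$. ∎

## 10 Proof of Theorem 5

For $S\in\mathbb R^{hl\times j}$, let $S^\flat\in\mathbb R^{h\times lj}$ be the other flattening of the same tensor. If $J$ is a contraction, then $(SJ)^\flat=S^\flat(I_l\otimes J)$, so the singular values of $(SJ)^\flat$ are at most those of $S^\flat$.

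Put $K=2\theta/(\theta-1)$. Let $\mathcal T_j$ be the set of $S\in\mathbb R^{hl\times j}$ with orthonormal columns and $\|S^\flat\|_1\le Kj$.

**Lemma 5.** *If $s$ is large enough and $jl\le h$, then with probability at least $1-2e^{-h}$ we have $\|\Pi S\|_\infty\ge1/4$ for all $S\in\mathcal T_j$.*

*Proof.* Write $D=sh$, $\Pi=G/\sqrt D$ and $\eta=1/48$. Let $G'$ be a standard Gaussian $hl\times j$ matrix. By (F5), $\mathbb E\|G'^\flat\|_\infty\le2\sqrt h$. Thus $\mathcal T_j$ has Gaussian width at most $2Kj\sqrt h$. It therefore has an $\eta\sqrt j$-net $\mathcal N\subseteq\mathcal T_j$ in Frobenius norm of size $e^{O(jh)}$, with a constant independent of $s$.

For fixed $S\in\mathcal N$, the matrix $GS$ is standard Gaussian. If $s\ge16$, then
$$\mathbb E\|GS\|_1\ge j(\sqrt D-\sqrt j)\ge\tfrac34j\sqrt D .$$
The trace norm is $\sqrt j$-Lipschitz, so $\|GS\|_1\ge j\sqrt D/2$ except with probability $e^{-jD/32}$. For large $s$, this holds on all of $\mathcal N$ except with probability $e^{-h}$.

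The difference between a point of $\mathcal T_j$ and its nearest net point lies in
$$\mathcal E=\{E:\ \|E\|_2\le\eta\sqrt j,\ \ \|E^\flat\|_1\le2Kj\}.$$
Fix a contraction $B\in\mathbb R^{D\times j}$. Since $G^TB$ is distributed as $G'|B|$, the function $\sup_{E\in\mathcal E}\langle B,GE\rangle$ has mean at most $4Kj\sqrt h$. It is $\eta\sqrt j$-Lipschitz in $G$. Hence it exceeds its mean by $3\eta j\sqrt D$ with probability at most $e^{-9Dj/2}$.

The contractions have a $1/2$-net in spectral norm of size at most $5^{Dj}$. Except with probability $e^{-h}$, we therefore have
$$\sup_{E\in\mathcal E}\|GE\|_1\le8Kj\sqrt h+6\eta j\sqrt D\le j\sqrt D/4,$$
provided $s\ge(64K)^2$. Combining the two estimates gives $\|\Pi S\|_1\ge j/4$, and so $\|\Pi S\|_\infty\ge1/4$, for all $S\in\mathcal T_j$. ∎

### Proof of Theorem 5:

Assume the conclusion of Lemma 5 for every $j\le h/l$. This has probability at least $1-2he^{-h}$. Let $T\ne0$ and $j$ be as in the theorem, scaled so that $\sigma_j(T^{\mathrm L})=1$.

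Divide the first $j$ right singular vectors of $T^{\mathrm L}$ by their singular values, and let $J$ have these columns. Then $J$ is a contraction and $S=T^{\mathrm L}J$ has orthonormal columns. We have $\|S^\flat\|_2^2=j$ and $\sigma_i(S^\flat)\le\sigma_i(T^{\mathrm R})\le(j/i)^\theta$. Therefore
$$\|S^\flat\|_1\le j+\sum_{i>j}(j/i)^\theta\le Kj/2 .$$

Suppose that $\sigma_{\lceil j/2\rceil}(\Pi'S)<1/5$. Then some matrix $J'$ with $j'\ge j/2$ orthonormal columns satisfies $\|\Pi'SJ'\|_\infty<1/5$, and hence $\|\Pi SJ'\|_\infty<1/4$. But $SJ'\in\mathcal T_{j'}$, which contradicts Lemma 5. Since $\theta\le2$, we conclude that
$$\Phi(\Pi'T^{\mathrm L})\ge\Phi(\Pi'S)\ge\frac{(j/2)^\theta}5\ge\frac{\Phi(T^{\mathrm L})}{20}.\qquad∎$$
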